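# Well-Separated Clusters and the Price of Continuous Fuzzy Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much squared error must be sacrificed if a fuzzy $k$-partition is to depend continuously on a finite data set in an inner product space of dimension $d$. The least possible worst-case ratio to the $k$-means optimum is of order $k^3$ when $d\ge k$, and of order $k$ when $d=1$. If $m\ge k$ clusters are allowed and $d\ge 4m$, it is of order $k^2+k^3/(m-k+1)$. The rule attaining $k^3$ works in every dimension, and is exactly hard when the separation index is large compared with the square root of the imbalance of the clusters. The same construction gives, in every normed space, a retraction of the finitely supported probability measures onto those with at most $k$ atoms which is $O(k^2\log 2k)$-Lipschitz in the 1-Wasserstein metric. Apart from the logarithm, this is optimal in inner product spaces with $d\ge k$.

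## 1. Introduction

Dunn [1] sought a fuzzy partition which is nearly hard when the data consist of $k$ well-separated clusters, and which becomes fuzzy as the separation is lost. He proved the first property for the minimizers of his criteria $J_\omega$. We study the passage between the two regimes. A hard partition which varies continuously with the data cannot vary at all, while a fuzzy one can. Is there a fuzzy partition which varies continuously and is always a good clustering? How good can it be?

We show that the optimal loss in squared error is a factor of order $k^3$ when $d\ge k$, with an upper bound that is independent of the dimension and of the number of points. Extra clusters help only to a limited extent: in infinite dimension, no fixed number of them brings the loss below order $k^2$. It follows that for $d\ge k$ every continuous rule misses the optimum of Dunn's own criterion $J_2$ by a factor of order at least $k^2$. For $1<d<k$ our bounds on the loss, $kd^2$ and $k^3$, do not match in general.

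Symmetry is known to make exact minimizers unstable [2]. Stability has been obtained for $k$-centers which depend on the history of a motion [3], and for the output distribution of randomized algorithms [4]. Here a single partition must be a function of the data alone.

The closest work concerns Lipschitz retractions of $n$-point sets onto $k$-point sets in the Hausdorff metric. Kovalev constructed them in Hilbert spaces [5], and recently in all normed spaces with constant $6n-8$ [6]. Akofor and Kovalev [7] gave a topological lower bound of order $k$. The Hausdorff metric ignores the masses of the clusters, and so does not measure squared error. Theorem 6 below is the counterpart for weighted data, with a constant independent of $n$.

Our construction borrows the radius of Mettu and Plaxton [8], the ranking of modes by persistence [9], and the interpolation of filtrations used in [10]. The lower bound combines arguments of Borsuk–Ulam and Knaster–Kuratowski–Mazurkiewicz type.

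## 2. Continuous Rules and Radius Functions

Let $V$ be a real inner product space of dimension $d$, $1\le d\le\infty$. Fix integers $m\ge k\ge1$, and put
$$j=m-k+1.$$
We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$.

All measures have finite support and, unless obtained by multiplying by a function, total mass 1. A data set $X$ is represented by its uniform measure $\mu_X$. For $q=1,2$, the Wasserstein distance $W_q(\mu,\mu')$ is the least $L^q$ norm of $\|x-y\|$ over couplings of $\mu$ and $\mu'$. Put
$$e_q(\mu)=\inf_{S\subset V,\ \#S\le k}\ \|\operatorname{dist}(\cdot,S)\|_{L^q(\mu)} .$$
This is the $W_q$-distance from $\mu$ to the measures with at most $k$ atoms, so it is 1-Lipschitz in $\mu$.

A *fuzzy $m$-partition* is a tuple $u=(u_1,\dots,u_m)$ of nonnegative functions with sum 1. Unlike [1], we allow some $u_i$ to vanish identically. The symbol $|\cdot|$ applied to a vector of weights denotes its $\ell_1$ norm. For $\omega\ge1$ let
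$$J_\omega(u)=\min_{v_1,\dots,v_m}\sum_i\int u_i(x)^\omega\|x-v_i\|^2\,d\mu(x).$$
Thus $J_1$ is the expected squared error when points are assigned according to their memberships. Its minimum over fuzzy $k$-partitions is the $k$-means optimum $e_2(\mu)^2$. As in [1, Theorem 4], with $a_i=\int u_i\,d\mu$,
$$J_1(u)=\sum_{a_i>0}\frac1{2a_i}\iint u_i(x)u_i(y)\|x-y\|^2\,d\mu(x)\,d\mu(y). \tag{1}$$

An *$m$-rule* assigns to every finite set $X\subset V$ with more than $k$ points a fuzzy $m$-partition of $X$, defined up to the numbering of its members. The rule is *continuous* if, for each $n$, the unordered family of vectors $(u_i(x_1),\dots,u_i(x_n))$, $1\le i\le m$, depends continuously on the distinct points $x_1,\dots,x_n$. The *price of continuity* is
$$\Gamma(V,k,m)=\inf_{\text{continuous }m\text{-rules}}\ \sup_X\ \frac{J_1(u)}{e_2(\mu_X)^2}.$$

Our rule will see the data only through a local length scale. Call a function $r:V\to(0,\infty)$ *admissible* if there are no $m+1$ points which satisfy $\|z-z'\|\ge r(z)+r(z')$ in pairs. Any function larger than an admissible one is admissible.

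For a measure $\mu$ with $e=e_q(\mu)>0$, put
$$\lambda=2e/j^{1/q},\qquad \Phi_\mu(z,t)=\big\|(t-\|\cdot-z\|)_+\big\|_{L^q(\mu)} .$$
In $t$, the function $\Phi_\mu$ is continuous, unbounded, and strictly increasing where it is positive. Hence the equation $\Phi_\mu(z,r_\mu(z))=\lambda$ defines $r_\mu(z)$.

**Theorem 1.** *The function $r_\mu$ is admissible, 1-Lipschitz, and at least $\lambda$. Moreover,*
$$\|r_\mu\|_{L^q(\mu)}\le k^{1/q}\lambda+2e, \tag{2}$$
*and if $e_q(\mu')>0$ and $\delta=W_q(\mu,\mu')\le\lambda/4$, then*
$$\sup_V|\log_2(r_{\mu'}/r_\mu)|\lesssim\delta/\lambda. \tag{3}$$

*Proof.* The inequalities $\Phi_\mu(z',t+\|z-z'\|)\ge\Phi_\mu(z,t)$ and $\Phi_\mu(z,t)\le t$ give the Lipschitz property and the lower bound.

Suppose that $m+1$ open balls $B(z,r_\mu(z))$ are disjoint. Every set $S$ of at most $k$ points misses at least $j$ of them, and in such a ball $\operatorname{dist}(x,S)\ge r_\mu(z)-\|x-z\|$. Therefore $e^q\ge j\lambda^q=2^qe^q$, which is impossible. This proves admissibility.

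Next divide the support of $\mu$ into cells $A_s$ according to the nearest point $s\in S$. Let $e_s$ be the $L^q$ norm of $\|x-s\|$ over $A_s$. Minkowski's inequality gives $r_\mu(s)\mu(A_s)^{1/q}\le\lambda+e_s$. Since $r_\mu(x)\le r_\mu(s)+\|x-s\|$, the $L^q$ norm of $r_\mu$ over $A_s$ is at most $\lambda+2e_s$. Combining the cells and taking the infimum over $S$ gives (2).

Finally, $|\Phi_\mu-\Phi_{\mu'}|\le\delta$ and $|\lambda-\lambda'|\le2\delta$. Also $\Phi_\mu(z,ct)\ge c\,\Phi_\mu(z,t)$ for $c\ge1$. It follows that $r_{\mu'}\le(1+3\delta/\lambda)r_\mu$. Exchanging the two measures and using $\lambda'\ge\lambda/2$ gives (3). (Q.E.D.)

## 3. Stable Fuzzy Partitions and Well-Separated Clusters

For a nonnegative vector $f$ write $\hat f=f/|f|$, with $\hat0=0$. If $f$ and $g$ are not both zero, then
$$|\hat f-\hat g|\le 2|f-g|/\max(|f|,|g|). \tag{4}$$
In particular, $|\hat f-\hat g|\le2\ln(|g|/|f|)$ when $0\ne f\le g$.

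**Lemma 1.** *Let $f_\tau$, $\tau\ge1$, be a nondecreasing family of nonnegative vectors with $0<a\le|f_\tau|\le Ma$. Let $g_\tau$ be a measurable family of nonnegative vectors such that*
$$2^{-\epsilon}f_{\tau-\epsilon}\le g_\tau\le2^\epsilon f_{\tau+\epsilon}\qquad(1+\epsilon\le\tau\le2).$$
*Then $\int_1^2|\hat f_\tau-\hat g_\tau|\,d\tau\lesssim\epsilon\ln2M$.*

*Proof.* The range $\tau<1+\epsilon$ contributes at most $2\epsilon$. For other $\tau$, both $f_\tau$ and $g_\tau$ lie between the displayed bounds. Comparing each with the upper bound gives
$$|\hat f_\tau-\hat g_\tau|\le4\big(2\epsilon\ln2+\ln|f_{\tau+\epsilon}|-\ln|f_{\tau-\epsilon}|\big).$$
The integral of the difference of logarithms telescopes to at most $2\epsilon\ln M$. (Q.E.D.)

Given an admissible $r$, a *$t$-chain* is a finite sequence of points with $r\le t$ whose steps have length at most $2t$. We claim that
$$\text{the ends of a }t\text{-chain are less than }4mt\text{ apart.} \tag{5}$$
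Otherwise, for $i=0,\dots,m$, take the first point at distance at least $4it$ from the initial point. Its distance is less than $4it+2t$. These $m+1$ points are therefore more than $2t$ apart, contrary to admissibility.

**Theorem 2.** *To every admissible $r$ one can attach a fuzzy $m$-partition $u^r$ of $V$ with the following properties.*

*(a) If $u_i^r(x)>0$ and $u_i^r(y)>0$, then $x$ and $y$ are joined by a $t$-chain with $t=4\max(r(x),r(y))$.*

*(b) If $r$ is 1-Lipschitz, then $|u^r(x)-u^r(y)|\lesssim\|x-y\|/r(x)$.*

*(c) If $|\log_2(r'/r)|\le\epsilon$, then after one renumbering, $|u^r(x)-u^{r'}(x)|\lesssim\epsilon\ln2m$ for all $x$.*

*Proof.* We first work on a finite set $Z\subset V$.

*Construction.* Let $G_t$ be the graph whose vertices are the points $z\in Z$ with $r(z)\le t$, two vertices being adjacent when their distance is at most $2t$. Let $C_t(x)$ be the component of $x$, and let $h(x,z)$ be the least $t$ at which $x$ and $z$ lie in one component.

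Order $Z$ by increasing $r$, breaking ties arbitrarily. Let $D(z)$ be the minimum of $h(y,z)$ over the points $y$ preceding $z$, with $D=\infty$ for the first point. Put
$$\sigma(z)=\min\{1,\log_2(D(z)/r(z))\},\qquad w(z)=\sigma(z)^L,\qquad L=2+\ln m .$$
If $y$ precedes $z$ and $w(z)>0$, then $\|y-z\|>2r(z)\ge r(y)+r(z)$. Hence at most $m$ points have positive weight.

For $t\ge2r(x)$ let
$$A(x,t)=\{z\in C_t(x):2r(z)\le t\}.$$
The first point $z$ of $C_t(x)$ satisfies $2r(z)\le t<D(z)$. It therefore belongs to $A(x,t)$ and has weight 1. Let $f^x_\tau$ be the vector $w$ multiplied by the indicator of $A(x,2^\tau r(x))$. This family increases with $\tau$, and $1\le|f_\tau^x|\le m$ for $\tau\ge1$. Define
$$u_z(x)=\int_1^2\hat f^x_\tau(z)\,d\tau\qquad(x,z\in Z). \tag{6}$$
These functions sum to 1, and at most $m$ of them are nonzero.

*Independence of ties.* Say that two points belong to the same *class* if they have the same radius $b$ and lie in the same component $K$ of $G_{2b}$. Every $A(x,t)$ is a union of classes. For $b\le t<2b$, the number of points of the class with $D(z)>t$ equals the number of components of $G_t$ inside $K$ whose least radius is $b$. This number does not depend on the ordering. A change of ordering therefore only permutes the weights within each class, and so only permutes the functions (6).

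*Property (a).* If $u_z(x)>0$, then $z\in C_{4r(x)}(x)$. Apply this to both $x$ and $y$.

*Property (b).* We may assume that $\|x-y\|\le r(x)/2$. Then $x$ and $y$ are adjacent in $G_t$ for every $t\ge2\min(r(x),r(y))$, so $A(x,t)=A(y,t)$. Thus $u(x)$ and $u(y)$ are averages of the same probability vectors, as functions of $\log_2t$, over two unit intervals. The offset between the intervals is $|\log_2(r(x)/r(y))|\lesssim\|x-y\|/r(x)$.

*Property (c).* Suppose first that one ordering serves for both $r$ and $r'$. Since $G_t\subset G'_{2^\epsilon t}$ and conversely, we have $|\log_2(h'/h)|\le\epsilon$, and hence $|\sigma-\sigma'|\le2\epsilon$ at each point. For $\tau\ge1+2\epsilon$, the set $A'=A'(x,2^\tau r'(x))$ satisfies
$$A(x,2^{\tau-2\epsilon}r(x))\subset A'\subset A(x,2^{\tau+2\epsilon}r(x)).$$
By Lemma 1, replacing the sets $A$ by the sets $A'$ in (6) changes $u(x)$ by $O(\epsilon\ln2m)$.

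We next replace $w$ by $w'$. Let $M\ge1$ be the larger of the two total weights of $A'$. Each weight vector has at most $m$ nonzero entries, so Hölder's inequality gives
$$\sum_{A'}|w-w'|\le2\epsilon L\sum_{A'}\big(\sigma^{L-1}+\sigma'^{\,L-1}\big)\le4\epsilon L\,m^{1/L}M^{1-1/L}\lesssim\epsilon LM .$$
By (4), this replacement also costs $O(\epsilon\ln2m)$.

In general, pass from $r$ to $\max(r,r')$ and then to $r'$, interpolating the logarithms linearly. Every intermediate function dominates $r$ or $r'$, and so is admissible. The path divides into finitely many closed intervals, on each of which one ordering serves. Add the estimates for these intervals, using independence of ties at their ends.

This matches the two families of functions indexed by $Z$. To obtain a matching of two $m$-tuples, keep the pairs in which both functions are nonzero and pair the remaining members arbitrarily. By the triangle inequality, the distance does not increase at any $x$.

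*Passage to $V$.* Fix an ultrafilter on the finite subsets of $V$ which contains $\{Z:x\in Z\}$ for every $x$. For each $r$ and $Z$, list the nonzero functions (6) in any order and pad the list with zeros to length $m$. Take pointwise limits along the ultrafilter. Properties (a) and (b) pass to the limit. So does (c), since one of the $m!$ renumberings occurs on a set belonging to the ultrafilter. (Q.E.D.)

**Theorem 3.** *Let $q=2$ and $k\le m\le2k$. For measures with more than $k$ atoms, put $u^\mu=u^{r_\mu}$. Then*
$$J_1(u^\mu)\lesssim\frac{k^3}{j}\,e_2(\mu)^2. \tag{7}$$
*For any two such measures there is a renumbering for which, for all $x,y\in V$,*
$$|u^\mu(x)-u^{\mu'}(y)|\lesssim\sqrt j\;\frac{\|x-y\|+W_2(\mu,\mu')\ln2k}{e_2(\mu)}. \tag{8}$$
*Suppose finally that $m=k$, and that a set $X$ of $n>k$ points has a partition $X_1,\dots,X_k$ whose parts have at least $n_0$ points and whose separation index satisfies*
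$$\alpha=\frac{\min_{i\ne l}\operatorname{dist}(X_i,X_l)}{\max_i\operatorname{diam}X_i}>54\sqrt{n/n_0}.$$
*Then, on $X$, the members of $u^{\mu_X}$ are exactly the characteristic functions of the $X_i$.*

*Proof.* Write $r=r_\mu$. By (a) and (5), $u_i(x)u_i(y)>0$ implies
$$\|x-y\|^2\le(16m)^2\big(r(x)^2+r(y)^2\big).$$
Thus (1) gives $J_1\le(16m)^2\int r^2d\mu$, and (7) follows from (2) and $j\le k+1$.

Inequality (8) is trivial if $W_2(\mu,\mu')>\lambda/4$. Otherwise it follows from (b), (c), (3) and $r\ge\lambda$.

For the last assertion, let $\Delta$ be the largest diameter of a part, so that $\lambda\le2\Delta$. For $x\in X$ we have $\Phi_\mu(x,t)\ge(t-\Delta)\sqrt{n_0/n}$. Hence $r\le R=3\Delta\sqrt{n/n_0}$ on $X$. Choose points $x_i\in X_i$, which are more than $18R$ apart. By admissibility, every point with $r\le4R$ lies within $5R$ of some $x_i$. A $4R$-chain has steps of length at most $8R$, and so cannot join two different parts.

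By (a), no membership function is positive on two parts. There are $k$ functions and $k$ parts, so each part carries exactly one function, which equals 1 there. (Q.E.D.)

For $m=k$, inequality (8) also gives a form of the second property sought in [1]. Two data points can be assigned almost wholly to different clusters only if their distance is at least a constant times the optimal root mean square error.

## 4. The Price of Continuity

We prove the lower bounds for a wider class of objects. A *continuous summary* assigns to each data set $X$ a measure $\nu(X)$ which, for each fixed number of points, is weakly continuous in $X$.

Let $p$ be a prime and let $n\ge Np$ with $N\ge1$. Call an $n$-point set *polygonal* if it consists of the vertices of $N$ regular $p$-gons, the smallest having circumradius 1, together with $n-Np$ other points. A regular 2-gon is a pair of antipodal points.

**Lemma 2.** *Suppose that $2p\le d$ or $p=2$. If a continuous summary of $n$-point sets always has at most $n-1$ atoms, then*
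$$\sup_{X\text{ polygonal}}\ \sum_{x\in X}\operatorname{dist}(x,\operatorname{supp}\nu(X))^q\ge Np/2 .$$

*Proof.* Assume first that $2p\le d$. We place the data in a subspace identified with $\mathbb C^p$, with its Hermitian product $\langle\cdot,\cdot\rangle$. We replace $\nu$ by its orthogonal projection on this subspace, which increases neither the distances nor the number of atoms.

We may assume that the supremum is a finite number $b^q$. Every point of a polygonal set then has an atom within distance $b$. Choose $R>1$ so that regular $p$-gons of radius at least $R$ have sides longer than $2b$, and put $H=2R+b+1$. Fix centers $c_1,\dots,c_N$ and $n-Np$ extra points, all at mutual distance at least $5H$. Let $\zeta=\exp(2\pi\sqrt{-1}/p)$, and let
$$\Sigma=\{s\in[1,2R]^N:\min_ls_l=1\}.$$
For $s\in\Sigma$ and unit vectors $a_1,\dots,a_N\in\mathbb C^p$, let $X(a,s)$ consist of the extra points and the vertices $c_l+s_l\zeta^ia_l$, $0\le i<p$.

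Let $\nu_l$ be $\nu(X(a,s))$ multiplied by a continuous nonnegative cutoff which equals 1 within distance $H$ of $c_l$ and vanishes beyond distance $2H$. Define the continuous functions
$$g_l=\int\prod_{i<i'}\|v_i-v_{i'}\|\;d\nu_l(v_1)\cdots d\nu_l(v_p),$$
$$T_{l,i}=\int\langle v-c_l,a_l\rangle^i\,d\nu_l(v)\qquad(1\le i\le p-1).$$
Thus $g_l=0$ exactly when $\nu_l$ has fewer than $p$ atoms. Each extra point uses an atom of its own, so the $\nu_l$ together have at most $Np-1$ atoms. A polygon of radius at least $R$ uses at least $p$ atoms. Hence
$$\min_lg_l=0,\qquad s_l\ge R\ \Rightarrow\ g_l>0. \tag{9}$$

We claim that all the $g_l$ and $T_{l,i}$ have a common zero.

Replacing $a_l$ by $\zeta a_l$ leaves $X(a,s)$ unchanged, multiplies $T_{l,i}$ by $\zeta^{-i}$, and leaves all the other functions unchanged. Put $M=(S^{2p-1}/\mathbb Z_p)^N$. Then $g$ is a function on $M\times\Sigma$, and $T$ is a section of a sum of complex line bundles pulled back from $M$.

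Use cohomology with coefficients in $\mathbb F_p$. Let $\xi_l$ be the first Chern class of the canonical line bundle on the $l$th lens space. Its power $\xi_l^{p-1}$ is nonzero [11, Example 3.41]. By the Künneth formula, the Euler class of our bundle,
$$\chi=\pm\prod_l(p-1)!\,\xi_l^{p-1},$$
is nonzero.

Let $Q$ be the quotient of $\mathbb R^N$ by the constant vectors, and let $\bar g$ be the image of $g$ in $Q$. By (9), $\bar g=0$ only if $g=0$. The quotient map takes $\Sigma$ homeomorphically onto a ball about $0$ in $Q$, whose boundary corresponds to $\partial\Sigma=\{\max_ls_l=2R\}$.

On $M\times\partial\Sigma$, deform $g$ linearly to $((s_l-R)_+)_l$, and then linearly to $(s_l-1)_l$. By (9) and the definition of $\Sigma$, every intermediate vector has both a zero coordinate and a positive one. Its image in $Q$ is therefore nonzero. Consequently $\bar g$ pulls the generator of $H^{N-1}(Q,Q\setminus0)$ back to $1\times\gamma$, where $\gamma$ generates $H^{N-1}(\Sigma,\partial\Sigma)$.

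If there were no common zero, the open sets $U_1=\{T\ne0\}$ and $U_2=\{\bar g\ne0\}$ would cover $M\times\Sigma$. The class $\chi\times1$ comes from cohomology relative to $U_1$, and $1\times\gamma$ comes from cohomology relative to $U_2$. Their product would then vanish in $H^*(M\times\Sigma,M\times\partial\Sigma)$. But this product is $\chi\times\gamma\ne0$. This proves the claim.

At a common zero, the numbers $\langle v-c_l,a_l\rangle$ take at most $p-1$ values on the atoms of $\nu_l$, and their weighted power sums of orders $1,\dots,p-1$ vanish. By the Vandermonde determinant, all these values are zero. Each vertex of the $l$th polygon is therefore at distance at least $s_l\ge1$ from the atoms of $\nu_l$. It is at distance at least $H-2R\ge1$ from all other atoms. The sum in the lemma is thus at least $Np$.

If $p=2$ and $d<4$, place the data on a line, fix all the $a_l$, and omit $T$. The same argument, with $M$ a point, gives a zero of $g$. There each $\nu_l$ has at most one atom, so one point of each pair is at distance at least 1 from every atom. The sum is at least $N$. (Q.E.D.)

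**Theorem 4.** *Suppose that a continuous summary with at most $m$ atoms satisfies*
$$W_q(\mu_X,\nu(X))^q\le\Lambda\,e_q(\mu_X)^q$$
*for all $X$ with more than $k$ points.*

*(i) If $m=k$, then $\Lambda\gtrsim k\min(k,d)^q$.*

*(ii) If $d\ge4m$, then $\Lambda\gtrsim k^q+k^{q+1}/j$.*

*Proof.* The sum in Lemma 2 is at most $nW_q^q\le\Lambda ne_q^q$. We bound $ne_q^q$ for three choices of $n,N,p$, using Bertrand's postulate to find the primes.

(i) Take $n=k+1$. If $d<4$, let $p=2$. Otherwise let $p$ be the largest prime not exceeding $\min(n,d/2)$. Put $N=\lfloor n/p\rfloor$, so that $Np\ge n/2$ and $p\gtrsim\min(k,d)$. Taking as centers all the points except one vertex of the smallest polygon gives $ne_q^q\le(2\pi/p)^q$. Hence $\Lambda\gtrsim kp^q$.

(ii) First take $N=1$ and $n=p$, with $m<p\le2m$. Placing $k$ centers evenly on the circumcircle gives $ne_q^q\le p(\pi/k)^q$. Hence $\Lambda\gtrsim k^q$, which suffices when $j>k/4$.

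When $j\le k/4$, take $N=1$, $n=m+1$ and $n/2<p\le n$. Then $2j<p$. Deleting $j$ pairwise nonadjacent vertices leaves $k$ points, and using these as centers gives $ne_q^q\le j(2\pi/p)^q$. Hence $\Lambda\gtrsim k^{q+1}/j$. (Q.E.D.)

We can now prove the main result.

**Theorem 5.** *In every inner product space of dimension $d\ge1$,*
$$k\min(k,d)^2\lesssim\Gamma(V,k,k)\lesssim k^3 .$$
*In particular, $\Gamma(V,k,k)\asymp k^3$ when $d\ge k$. On the line, $\Gamma(\mathbb R,k,k)\asymp k$. For $m\ge k$ and $d\ge4m$,*
$$\Gamma(V,k,m)\asymp k^2+\frac{k^3}{m-k+1},$$
*and the upper bound here holds in every dimension.*

*Proof.* The rule of Theorem 3 is continuous by (8), and (7) gives the general upper bounds. For $m>2k$, use only $2k$ of the clusters.

Given any continuous $m$-rule, place the mass $\int u_i\,d\mu_X$ at the centroid of $u_i\mu_X$. This defines a summary $\nu(X)$ with $W_2(\mu_X,\nu(X))^2\le J_1(u)$. It is continuous even where a mass tends to zero, because the centroids stay in the convex hull of $X$. Theorem 4 with $q=2$ gives all the lower bounds.

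It remains to prove the upper bound on the line. For $x_1<\dots<x_n$, let $F=x_l$ on $I_l=((l-1)/n,\,l/n]$, and put
$$c(a,b)=\min_v\int_a^b(F-v)^2 .$$
Write $e=e_2(\mu_X)>0$. Starting from $t_0=0$, let $t_i$ be the largest $b\le1$ with $c(t_{i-1},b)\le e^2$. Since $F$ is monotone, $c(a,\cdot)$ is strictly increasing where it is positive. Hence each $t_i$ depends continuously on the data.

An optimal hard partition corresponds to breakpoints $0=s_0\le\dots\le s_k=1$ with $c(s_{i-1},s_i)\le e^2$. Induction gives $t_i\ge s_i$, so $t_k=1$. Let $u_i(x_l)$ be the fraction of $I_l$ which lies in $[t_{i-1},t_i]$. This is a continuous $k$-rule, and
$$J_1(u)=\sum_ic(t_{i-1},t_i)\le ke^2. \qquad\text{(Q.E.D.)}$$

**Corollary.** *Let $\Gamma_\omega$ be the infimum over continuous $k$-rules of $\sup_XJ_\omega(u)/\min J_\omega$. If $d\ge k$ and $\omega\ge1$, then*
$$k^{4-\omega}\lesssim\Gamma_\omega\lesssim k^{2+\omega}.$$

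*Proof.* The partition $\tilde u_i=u_i^\omega/\sum_lu_l^\omega$ depends continuously on $u$, and
$$k^{1-\omega}J_1(\tilde u)\le J_\omega(u)\le J_1(u).$$
In particular $k^{1-\omega}e_2^2\le\min J_\omega\le e_2^2$. Now apply Theorem 5. (Q.E.D.)

## 5. Lipschitz Clustering of Weighted Data

A *$k$-retraction* is a map from measures to measures with at most $k$ atoms which fixes every measure of the latter kind. It supplies both the centers and the masses of the clusters.

**Theorem 6.** *Every normed space admits a $k$-retraction whose Lipschitz constant in $W_1$ is $O(k^2\ln2k)$. In an inner product space of dimension $d\ge1$, every $k$-retraction has Lipschitz constant $\gtrsim k\min(k,d)$.*

*Proof.* A $\Lambda$-Lipschitz retraction moves $\mu$ by at most $(\Lambda+1)e_1(\mu)$, and $\Lambda\ge1$. The lower bound therefore follows from Theorem 4(i).

The proofs of Theorems 1 and 2 used only the norm. Apply them with $q=1$ and $m=k$, at first to measures supported in a fixed finite set $Z$. For $e_1(\mu)>0$ write $r=r_\mu$. Then $\lambda=2e_1(\mu)$, and (2) reads
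$$\int r\,d\mu\le(k+1)\lambda. \tag{10}$$

*The centers.* For $z\in Z$ and $t\ge2r(z)$, put
$$\phi_{z,t}(y)=\min\{r(y),\,t-r(y)\}\quad\text{for }y\in C_t(z),$$
and $\phi_{z,t}=0$ elsewhere on $Z$. This function increases with $t$. It is 1-Lipschitz in $y$, because a point outside $C_t(z)$ either has $r>t$ or is more than $2t$ away from $C_t(z)$.

Let $z^*$ be the first point of $C_t(z)$, and let $b=r(z^*)\le t/2$. If $y\in Z$ and $\|y-z^*\|<b$, then $y\in C_t(z)$ and $b\le r(y)\le b+\|y-z^*\|$. Thus $\phi_{z,t}(y)\ge(b-\|y-z^*\|)_+$ on $Z$. Together with (10), this gives
$$\lambda\le\int\phi_{z,t}\,d\mu\le(k+1)\lambda. \tag{11}$$

Let $v(z)$ be the average over $\tau\in[1,2]$ of the centroid of $\phi_{z,2^\tau r(z)}\mu$. It depends only on the class of $z$. With the memberships (6), define
$$K(x)=\sum_zu_z(x)\,\delta_{v(z)},\qquad \mathcal R\mu=\int K(x)\,d\mu(x).$$
These measures do not depend on the breaking of ties, and $\mathcal R\mu$ has at most $k$ atoms. Put $\mathcal R\mu=\mu$ when $e_1(\mu)=0$.

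If $u_z(x)>0$, then $r(z)\le2r(x)$, and (5) gives $\|v(z)-x\|\le48k\,r(x)$. By (10),
$$W_1(\mathcal R\mu,\mu)\lesssim k^2e_1(\mu). \tag{12}$$
The same bound on the support of $K(x)$ yields
$$W_1(K(x),K(y))\lesssim k\|x-y\|. \tag{13}$$
Indeed, this is immediate when $\|x-y\|\ge r(x)/2$, and otherwise it follows from property (b).

*The local estimate.* Let $\mu'$ be supported in $Z$, and let $\delta=W_1(\mu,\mu')\le\lambda/4$ be so small that every strict inequality between values of $r$ on $Z$ persists for $r'$. An ordering for $r'$ then serves for $r$. By (3), $|\log_2(r'/r)|\le\epsilon$ with $\epsilon\lesssim\delta/\lambda$.

The definition gives $\phi'_{z,t}\le2^\epsilon\phi_{z,2^\epsilon t}$, and the same with $\phi$ and $\phi'$ exchanged. By (11), Lemma 1 applies, with $2\epsilon$ in place of $\epsilon$, to the families $\phi_{z,2^\tau r(z)}\mu$ and $\phi'_{z,2^\tau r'(z)}\mu$. Both are supported within $O(k\,r(z))$ of $z$, and the second is nonzero because its mass is at least $\lambda'-\delta>0$. Replacing $\phi$ by $\phi'$ therefore moves $v(z)$ by $O(k\,r(z)\,\epsilon\ln2k)$.

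Now let $c$ and $c'$ be the centroids of $\phi'\mu$ and $\phi'\mu'$. Then
$$c'-c=\frac{\int\phi'(y)(y-c)\,d(\mu'-\mu)(y)}{\int\phi'\,d\mu'} .$$
The integrand is $O(k\,r(z))$-Lipschitz on $Z$, and the denominator is at least $\lambda/2$. Combining the two replacements,
$$\|v(z)-v'(z)\|\lesssim k\ln(2k)\,r(z)\,\delta/\lambda .$$
With property (c) for the common ordering, this gives
$$W_1(K(x),K'(x))\lesssim k\ln(2k)\,r(x)\,\delta/\lambda .$$
Integrate against $\mu$ using (10), and then replace $\mu$ by $\mu'$ using (13) for $K'$. We obtain
$$W_1(\mathcal R\mu,\mathcal R\mu')\lesssim k^2\ln(2k)\,\delta. \tag{14}$$

*The global estimate.* When $e_1(\mu)=0$, inequality (14) follows from (12). Thus for every $\mu$ it holds for all sufficiently close $\mu'$. Applying it along the segment $(1-s)\mu+s\mu'$, which has $W_1$-length $W_1(\mu,\mu')$, proves it for all pairs supported in $Z$.

Finally, for fixed $\mu$, the measures $\mathcal R\mu$ obtained from the various sets $Z$ have at most $k$ atoms, all in the convex hull of $\operatorname{supp}\mu$. They lie in a compact set. Their limit along the ultrafilter of Theorem 2 defines a $k$-retraction satisfying (14). (Q.E.D.)

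We do not know whether the logarithm in Theorem 6 is necessary. The exact orders of $\Gamma(V,k,k)$ for $2\le d\ll k$, and of $\Gamma_\omega$ for $\omega>1$, also remain open.
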